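# Sharp Conditions for Perturbation-based Inference on the Extreme Value Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The extreme value index (EVI) measures how heavy a tail is, and only the largest observations are informative about it. Tang, Wang and Li (2025) obtain confidence intervals for a positive EVI by adding Laplace noise of scale $1/b$ to the probability scores of $k$ exceedances. They prove consistency when the bias of the Hill estimator is negligible and $b$ lies below both $k^{-1/2}$ and a bound involving the unknown second-order index. We show that, under the usual second-order condition, the method is consistent if and only if the bias is negligible and $b\to0$, however slowly. Our main tool is a finite-sample total variation bound for the ordered perturbed sample. It covers all statistics of that sample at once and applies to every EVI above $-1$. We also find the exact rate of convergence and the limiting coverage when $b$ does not vanish, and we show that perturbation contributes a coverage error of order $b^2$.

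**Keywords:** Coverage accuracy; Extreme value index; Permutation mixture; Perturbation; Total variation

## 1 Introduction

In extreme value theory, the excesses of a sample over a high threshold are modeled by a generalized Pareto distribution (GPD). Its shape parameter $\gamma$, the extreme value index (EVI), controls any extrapolation beyond the data. An assessment of tail risk therefore requires an assessment of the uncertainty in $\gamma$.

Several constructions of confidence intervals are available. Cheng and Peng (2001) studied the normal approximation for the estimator of Hill (1975), Cheng and de Haan (2001) studied a gamma approximation, and Lu and Peng (2002) used likelihood methods. Litvinova and Silvapulle (2020) and de Haan and Zhou (2024) proved consistency of the full-sample bootstrap. Carpentier and Kim (2014) and Sasaki and Wang (2022) constructed intervals that allow for bias.

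Data perturbation gives a different construction, with links to differential privacy (Shen, Bi and Shen, 2022; Bi and Shen, 2023). Tang, Wang and Li (2025) applied it to the $k$ largest of $n$ observations, using noise with density $(b/2)e^{-b|x|}$. Their Theorem 2 states that the perturbed Hill pivot is consistent provided that
$$
b<\min\{k^{-1}(k/n)^{\rho},\,k^{-1/2}\}\qquad\text{and}\qquad\sqrt kA(n/k)\to0, \tag{1}
$$
where $A$ and $\rho$ are the second-order function and index. To our knowledge this is the only consistency result for the method.

Two questions remain. First, it is not known how much noise is needed. The bound in (1) involves the unknown $\rho$, and when $b=o(k^{-1/2})$ the synthetic records retain asymptotically nothing of the individual exceedances. Second, the result concerns a single estimator and gives no rate, so it does not say how accurate the interval is.

Both questions are related to permutation mixtures, which are the laws of independent observations whose labels have been removed. Han and Niles-Weed (2024) proved dimension-free bounds on the distance from such a mixture to the product of its marginals, and Liang and Han (2025) sharpened them. For independent inputs with a known law, related second-moment bounds appear in work on the broken sample problem (Bai and Hsing, 2005; Paslev and Huleihel, 2024; Jiao, Wu and Xu, 2025). In our problem the inputs come from an estimated and approximate model, and the marginal of the mixture differs from the target. We adapt the permanent argument of Han and Niles-Weed to this case. A linear term, which vanishes in their setting, determines our rates.

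In this paper, we show that (1) can be replaced by
$$
b\to0\qquad\text{and}\qquad\sqrt kA(n/k)\to0, \tag{2}
$$
and that (2) is also necessary. Under a smoothness assumption, the same condition characterizes consistency in total variation, and hence for all pivots of the normalized log-excesses simultaneously. The error that perturbation causes in the conditional distribution has exact order $b$, while its effect on coverage has order $b^2$. If $b$ stays away from zero, the interval undercovers by an explicit amount.

Section 2 describes the procedure and Section 3 states the results. Section 4 discusses the choice of $b$ and a modification that permits any $b$. All proofs are in the Supplementary Materials at the end of the paper.

## 2 Perturbation-based Inference and Its Parametric Counterpart

Let $Y_1,\dots,Y_n$ be independent with distribution function $F$, and put $U(t)=\inf\{y:F(y)\ge1-1/t\}$. In asymptotic statements, $k\to\infty$ and $k/n\to0$, while $b=b(n)$ is an arbitrary positive sequence. The exceedances are $Z_j=Y_{n-j+1,n}-Y_{n-k,n}$ for $1\le j\le k$.

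Write $G_{\gamma,\beta}(z)=1-(1+\gamma z/\beta)_+^{-1/\gamma}$ for the GPD and $\hat G=G_{\hat\gamma,\hat\beta}$ for a fitted GPD. Let $f$ be the noise density, and let $R$ be the distribution function of $V+e$, where $V$ is uniform on $(0,1)$ and $e\sim f$ is independent of $V$. Unless stated otherwise, $f(x)=(b/2)e^{-b|x|}$ and we use the *Hill fit*
$$
X_j=\log\frac{Y_{n-j+1,n}}{Y_{n-k,n}},\qquad\hat\gamma=\frac1k\sum_{j=1}^kX_j,\qquad\hat\beta=\hat\gamma Y_{n-k,n}.
$$
The pivot of interest is $T=\sqrt k(\hat\gamma-\gamma)/\hat\gamma$. If $Y_{n-k,n}\le0$ or $\hat\gamma=0$, the statistics may be defined arbitrarily. Probability and expectation given the data are denoted by $P^*$ and $\mathbb E^*$.

**Algorithm 1** (Tang, Wang and Li, 2025).

1. Compute the scores $V_j=\hat G(Z_j)$.
2. Draw independent $e_j\sim f$. Set $V_j^*=R(V_j+e_j)$ and $Z_j^*=\hat G^{-1}(V_j^*)$.
3. Set $X_j^*=\log(1+Z_j^*/Y_{n-k,n})$, $\hat\gamma^*=k^{-1}\sum_jX_j^*$ and $T^*=\sqrt k(\hat\gamma^*-\hat\gamma)/\hat\gamma^*$.
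4. With $Q^*$ the conditional quantile function of $T^*$, return
$$
I_{\rm ptb}=\big[\hat\gamma\{1-k^{-1/2}Q^*(1-\alpha/2)\},\ \hat\gamma\{1-k^{-1/2}Q^*(\alpha/2)\}\big].
$$

We study the exact conditional law. Estimating its distribution function from $m$ repetitions adds a uniform error of $O_p(m^{-1/2})$.

The parametric bootstrap would instead draw $k$ independent values from $\hat G$. Let $\Delta_n$ be the conditional total variation distance between the order statistics of that sample and those of $Z_1^*,\dots,Z_k^*$. Let $p_v$ be the density of $R(v+e)$, and define
$$
L(u_1,\dots,u_k)=\frac1{k!}\sum_{\pi}\prod_{j=1}^kp_{V_{\pi(j)}}(u_j),
$$
where $\pi$ ranges over all permutations. This is the likelihood ratio of the two ordered samples on the score scale, so $\Delta_n=\frac12\int|L-1|$.

With $\mathbb F_k$ the empirical distribution function of the scores, put
$$
\omega^2=k\int_0^1\{\mathbb F_k(v)-v\}^2dv=\sum_{j=1}^k\Big(V_{j,k}-\frac{2j-1}{2k}\Big)^2+\frac1{12k},\qquad
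\xi=\frac1{\sqrt k}\sum_{j=1}^k\Big(V_j-\frac12\Big). \tag{3}
$$
Thus $\omega^2$ is the Cramér–von Mises statistic of the fit, and $|\xi|\le\omega$. We write $\|\cdot\|$ for the $L^2$ norm on $(0,1)$ or $(0,1)^k$, and $\Phi,\varphi$ for the standard normal distribution function and density.

## 3 Theoretical Results

We first compare the perturbed sample with the parametric bootstrap (Theorems 1 and 2). We then characterize consistency (Theorem 3) and study coverage (Theorems 4 and 5). We start with the assumptions and a classical inequality.

**Condition 1.** There are $\gamma>0$, $\rho\le0$ and a function $A(t)\to0$, eventually of constant sign, such that for all $x>0$,
$$
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\frac{x^\rho-1}{\rho}.
$$
For $\rho=0$ the last fraction means $\log x$. We also admit exact Pareto tails, for which we set $A\equiv0$.

Tang, Wang and Li state their condition for the differences $U(tx)-U(t)$. The expansions they use for the Hill estimator, which is not location invariant, are those of the ratio form above, and our $A$ corresponds to their $A_0$. The difference form is covered by Condition 2.

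**Proposition 1** (de Haan and Ferreira, 2006, Theorem B.2.18 and the proof of Theorem 3.2.5). *Under Condition 1, $|A|$ is regularly varying or zero. For each $\epsilon>0$, all large $t$ and all $x\ge1$,*
$$
\Big|\log\frac{U(tx)}{U(t)}-\gamma\log x-A(t)\frac{x^\rho-1}{\rho}\Big|\le\epsilon|A(t)|x^{1/8}.
$$

The next condition allows other fits and nonpositive indices.

**Condition 2.** There are $\gamma>-1$, a positive function $a$, and a nonnegative function $\bar A$, regularly varying or zero, such that for large $t$,
$$
\Big|\frac{U(tx)-U(t)}{a(t)}-\frac{x^\gamma-1}{\gamma}\Big|\le\bar A(t)x^{\max(\gamma,0)+1/8}\quad(x\ge1),\qquad
\Big|\frac{a(tx)}{a(t)}-x^\gamma\Big|\le\bar A(t)\quad(\tfrac12\le x\le2).
$$
Moreover $\sqrt k\bar A(n/k)=O(1)$, and the fit uses any estimators for which $\hat\gamma-\gamma$ and $\hat\beta/a(n/k)-1$ are $O_p(k^{-1/2})$.

The two inequalities follow from the general second-order condition (de Haan and Ferreira, 2006, Theorem 2.3.6). Under that condition, maximum likelihood has the required rate for $\gamma>-1/2$, and probability-weighted moments have it for $\gamma<1/2$ (ibid., Sections 3.4 and 3.6).

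### 3.1 Total Variation Approximation

The first result makes no assumption on the data or the fit. Put $\bar h=k^{-1}\sum_jp_{V_j}-1$ and $L_1(u)=\sum_j\bar h(u_j)$.

**Theorem 1.** *Let $f$ be any positive, absolutely continuous density with Fisher information $J=\int f'^2/f<\infty$. For Laplace noise, $J=b^2$. Let $k\ge1$ and $V_1,\dots,V_k\in[0,1]$ be arbitrary, and put $\eta=J(\omega^2+1/3)$. If $\eta\le1/2$, then*
$$
\|L-1\|^2\le2\eta,\qquad\Delta_n\le\sqrt{\eta/2},\qquad\|L-1-L_1\|\le2\eta .
$$

The bounds depend on $k$ only through $\omega$. For Laplace noise they lead to a characterization and an exact rate.

**Theorem 2.** *Assume either Condition 1 with $\sqrt kA(n/k)=O(1)$ and the Hill fit, or Condition 2. Then $\omega=O_p(1)$, and $\Delta_n\overset p\to0$ if and only if $b\to0$. In that case*
$$
\Delta_n/b=|\xi|/\sqrt{2\pi}+o_p(1).
$$
*Under Condition 1 with the Hill fit and $\sqrt kA(n/k)\to\lambda\in\mathbb R$,*
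$$
\xi\overset d\to N\Big(\frac{-\rho\lambda}{4\gamma(1-\rho)(2-\rho)},\ \frac1{48}\Big).
$$

Hence, when $b\to0$, perturbation is consistent for every statistic of the ordered exceedances for which the parametric bootstrap is consistent. The statistic need not be smooth or asymptotically normal. We also obtain an exact representation of the perturbed tail quantile process. Let $Y^*_{n-j+1,n}$ be the $j$th largest of the values $Y_{n-k,n}+Z_i^*$.

**Corollary 1.** *Assume Condition 1, $\sqrt kA(n/k)=O(1)$ and $b\to0$. On an extended probability space there are uniform order statistics $\zeta_{1,k}\le\dots\le\zeta_{k,k}$, independent of the data, such that*
$$
P\big(Y^*_{n-j+1,n}=Y_{n-k,n}\,\zeta_{j,k}^{-\hat\gamma}\ \text{ for all }1\le j\le k\big)\to1 .
$$

**Remark.** The representation does not involve $b$. Expansions in probability of the perturbed tail quantile process, such as Theorem 1 of Tang, Wang and Li (2025), therefore carry over to every sequence $b\to0$.

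The rate $k^{-1/2}$ is the threshold for the *labeled* sample. For $b\to0$, relations (S2) and (S3) below give $p_v\to1$ uniformly and $\sum_j\|p_{V_j}-1\|^2=kb^2\{1/12+o_p(1)\}$. The Hellinger affinity between $(Z_1^*,\dots,Z_k^*)$ and an independent sample from $\hat G$ is thus $\exp[-kb^2\{1/96+o_p(1)\}]$. In the new range $k^{-1/2}\ll b\ll1$, the labeled records depend detectably on the original ones, although their order statistics behave like a fresh GPD sample.

### 3.2 Necessary and Sufficient Conditions for Consistency

Write
$$
\delta=\sqrt k\,|A(n/k)|,\qquad d_n=\sup_x|P^*(T^*\le x)-P(T\le x)|.
$$
Let $\mathbf X$ and $\mathbf X^*$ be the ordered vectors of the $X_j$ and the $X_j^*$. The following is our main result.

**Theorem 3.** *Assume Condition 1. The following statements are equivalent:*

*(a) $d_n\overset p\to0$;*

*(b) $b\to0$ and $\delta\to0$.*

*When they hold, $d_n=O_p(b+\delta+k^{-1})$. If in addition $\delta+k^{-1}=o(b)$, then*
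$$
\frac{d_n}{b}\overset d\to\frac{\log2}{\sqrt{96\pi}}\,|N(0,1)| .
$$
*If $U$ is absolutely continuous near infinity and $tU'(t)/U(t)-\gamma=O(|A(t)|)$, then (a) and (b) are also equivalent to*

*(c) $\sup_B|P^*(\mathbf X^*/\hat\gamma\in B)-P(\mathbf X/\gamma\in B)|\overset p\to0$, where $B$ ranges over the Borel subsets of $\mathbb R^k$.*

**Remark.** Neither $b$ nor $\delta$ is assumed bounded. In particular, no choice of noise scale allows Algorithm 1 to reproduce a non-negligible bias. Statement (c) combines Theorem 2 with a classical type of approximation for upper order statistics (Reiss, 1989).

### 3.3 Coverage Accuracy

Put $\Lambda=-\log(1-R)$ and $m_b(v)=\mathbb E\Lambda(v+e)$. For uniform $V$, define
$$
s_b^2=\operatorname{Var}m_b(V),\qquad c_b=\operatorname{Cov}\{m_b(V),-\log(1-V)\},
$$
with $s_0=c_0=0$ and $s_\infty=c_\infty=1$. Let $z=\Phi^{-1}(1-\alpha/2)$.

**Theorem 4.** *Assume Condition 1, $\delta\to0$ and $b\to b_0\in[0,\infty]$. Then*
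$$
P(\gamma\in I_{\rm ptb})\to\Pi(b_0):=2\Phi\left(z\sqrt{\frac{1-s_{b_0}^2}{1+s_{b_0}^2-c_{b_0}^2}}\right)-1 .
$$
*We have $\Pi(0)=1-\alpha$, $\Pi(b_0)<1-\alpha$ for $b_0>0$, and $\Pi(\infty)=0$. As $b_0\downarrow0$,*
$$
\Pi(b_0)=1-\alpha-\tfrac5{48}(\log2)^2z\varphi(z)\,b_0^2+O(b_0^{5/2}). \tag{4}
$$

**Remark.** Undercoverage has two sources. Each score is used exactly once, which lowers the conditional variance to $1-s_{b_0}^2$. The same effect is known for shuffled data with fixed composition (Shvets, 2026). In addition, the conditional law has a random center, with limiting variance $s_{b_0}^2-c_{b_0}^2$.

Although $d_n$ has order $b$, its leading term nearly averages out in the coverage probability.

**Theorem 5.** *Assume Condition 1 and fix $\alpha\in(0,1)$. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $b>0$,*
$$
\big|P\{T\le Q^*(\alpha)\}-\alpha\big|+\big|P(\gamma\in I_{\rm ptb})-(1-\alpha)\big|\le C\big(b^2+k^{-1}+\delta\big).
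$$

**Remark.** By (4), the term $b^2$ cannot be improved. If $b=O(k^{-1/2})$ and $\delta=O(k^{-1})$, one-sided limits have error $O(k^{-1})$. One-sided normal limits have error of order $k^{-1/2}$ even for Pareto data. Gamma quantiles are exact for such data, so the theorem should be read as bounding the cost of perturbation relative to the parametric bootstrap.

## 4 Computational Issues

### 4.1 Choice of the Perturbation Scale

No knowledge of $\rho$ is needed to choose $b$. Theorem 1 gives a bound that can be computed from the sample: for $0<\epsilon\le1/2$,
$$
b^2(\omega^2+1/3)\le2\epsilon^2\quad\Longrightarrow\quad\Delta_n\le\epsilon .
$$
For a 95% interval, the leading loss of coverage in (4) is about $0.0057\,b_0^2$.

### 4.2 Rank-matched Perturbation

If a large $b$ is wanted, the algorithm must be changed. Shen, Bi and Shen (2022) assign a fresh uniform sample to the observations according to their ranks, before adding noise. We use the same device after the noise. Draw $k$ new uniform variables, let $\tilde V_j$ be the one whose rank equals that of $V_j^*$, and replace $Z_j^*$ by $\tilde Z_j=\hat G^{-1}(\tilde V_j)$.

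**Proposition 2.** *For all data and all $b>0$, the rank-matched sample has $\Delta_n=0$, and*
$$
\mathbb E^*\sum_{j=1}^k(\tilde V_j-V_j^*)^2\le2\omega^2+1 .
$$
*Under Condition 1 with $\delta\to0$, its pivot is consistent for every sequence $b$.*

When $\omega=O_p(1)$, a typical score therefore moves by only $O_p(k^{-1/2})$. If $\hat G$ is fixed or estimated from independent data, the step is a post-processing of $(Z_j^*)$ and preserves its privacy guarantee. We make no privacy claim for the interval, which uses $\hat\gamma$ directly.

## Supplementary Materials

The letter $C$ denotes constants that do not depend on $n$ or $b$.

### S1 Proof of Theorem 1

With $y=R^{-1}(u)$, we have $p_v(u)=f(y-v)/R'(y)$ and $R'(y)=\int_0^1f(y-v)\,dv\le1$. In particular, $p_v(u)$ integrates to one in each of $u$ and $v$.

**Lemma 1.** *For a distribution function $H$ on $[0,1]$, let $h_H=\int p_v\,dH(v)-1$. Then*
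$$
h_H(u)=\int_0^1\{v-H(v)\}\,\partial_vp_v(u)\,dv,\qquad\|h_H\|^2\le J\|H-\mathrm{id}\|^2. \tag{S1}
$$

*Proof.* The identity is integration by parts. Since $\partial_vp_v(u)=-(f'/f)(y-v)\,p_v(u)$, the Cauchy–Schwarz inequality gives
$$
h_H(u)^2\le\int_0^1\{v-H(v)\}^2\,(f'/f)^2(y-v)\,p_v(u)\,dv .
$$
Integrate in $u$, using $p_v(u)\,du=f(y-v)\,dy$. ∎

The next proof follows the complex Gaussian argument of Han and Niles-Weed (2024), whose setting corresponds to $\bar h=0$.

**Lemma 2.** *Let $h_1,\dots,h_k\in L^2(0,1)$ be real functions with integral zero and average $\bar h$. Put $\kappa=k\|\bar h\|^2$ and $\tau=k^{-1}\sum_j\|h_j\|^2$. If $\tau<1$, then*
$$
\Big\|\frac1{k!}\sum_\pi\prod_j\{1+h_{\pi(j)}(u_j)\}\Big\|^2\le\frac1{1-\tau}\exp\Big(\frac\kappa{1-\tau}\Big).
$$

*Proof.* The left side equals $\operatorname{per}(\Gamma)/k!$, where $\Gamma$ is the Gram matrix of the functions $1+h_j$. Let $\lambda_1\ge\dots\ge\lambda_k\ge0$ be the eigenvalues of $\Gamma/k$, and let $(N_j)$ be a circular complex Gaussian vector with covariance $\Gamma$. Wick's formula and the arithmetic–geometric mean inequality give
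$$
\operatorname{per}(\Gamma)=\mathbb E\prod_j|N_j|^2\le\mathbb E\Big(\frac1k\sum_j|N_j|^2\Big)^k=k!\sum_{i_1+\dots+i_k=k}\lambda_1^{i_1}\cdots\lambda_k^{i_k}.
$$
The last equality holds because $k^{-1}\sum_j|N_j|^2$ is a combination of independent standard exponentials with weights $\lambda_j$.

Now $\lambda_1$ is the supremum of $k^{-1}\sum_j\langle1+h_j,x+\phi\rangle^2$ over constants $x$ and functions $\phi$ with $\int\phi=0$ and $x^2+\|\phi\|^2=1$. Taking $\phi=0$ gives $\lambda_1\ge1$. The quadratic form is at most
$$
x^2+2|x|\,\|\bar h\|\,\|\phi\|+\tau\|\phi\|^2\le x^2+\frac{x^2\|\bar h\|^2}{1-\tau}+\|\phi\|^2,
$$
so $\lambda_1^k\le\exp\{\kappa/(1-\tau)\}$. The trace of $\Gamma/k$ is $1+\tau$, and hence $\sum_{j\ge2}\lambda_j\le\tau$. It follows that
$$
\operatorname{per}(\Gamma)/k!\le\lambda_1^k\prod_{j\ge2}(1-\lambda_j)^{-1}\le\lambda_1^k/(1-\tau).\qquad∎
$$

*Proof of Theorem 1.* Take $h_j=p_{V_j}-1$. Lemma 1 with $H=\mathbb F_k$ gives $\kappa\le J\omega^2$. With $H$ a point mass, it gives $\|h_j\|^2\le J/3$. Thus $\kappa+\tau\le\eta$. Expand
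$$
\frac1{k!}\sum_\pi\prod_j\{1+\theta h_{\pi(j)}(u_j)\}=1+\sum_{\ell=1}^k\theta^\ell L_\ell .
$$
Here $L_1$ is as defined in Section 3.1. The $L_\ell$ are orthogonal to each other and to $1$, because each $h_j$ has integral zero.

Apply Lemma 2 to the functions $\theta h_j$ with $\theta^2=1/(2\eta)$; the lemma does not require $1+\theta h_j\ge0$. Put $w=1/\{2(1-\theta^2\tau)\}$. Since $\theta^2\kappa\le1/2-\theta^2\tau$, the resulting bound is at most $2we^{1-w}\le2$. Therefore
$$
\sum_{\ell\ge1}(2\eta)^{-\ell}\|L_\ell\|^2\le1 .
$$
As $2\eta\le1$, this gives $\|L-1\|^2\le2\eta$ and $\|L-1-L_1\|^2\le4\eta^2$. Finally, $\Delta_n\le\|L-1\|/2$. ∎

### S2 Laplace Noise

For Laplace noise,
$$
\partial_vp_v(u)=b\operatorname{sgn}(y-v)\,p_v(u),\qquad e^{-b}\le p_v(u)\le e^b. \tag{S2}
$$
Let $\chi(u)=\operatorname{sgn}(u-1/2)$, and note that $\int_0^1\chi(u)\{-\log(1-u)\}\,du=\log2$. For $b\le1$,
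$$
\Big\|h_H-b\chi\int_0^1\{v-H(v)\}\,dv\Big\|\le5b^{3/2}\|H-\mathrm{id}\|. \tag{S3}
$$
To see this, use (S1), (S2) and $R(1/2)=1/2$. Where $y\notin[0,1]$, we have $\operatorname{sgn}(y-v)=\chi(u)$, and the difference is at most $2b^2\|H-\mathrm{id}\|$ in absolute value. The remaining $u$ have measure at most $b/2$, and there it is at most $4b\|H-\mathrm{id}\|$.

For any fit, define
$$
W^*=k^{-1/2}\sum_j\{\Lambda(V_j+e_j)-1\},\qquad M=\mathbb E^*W^*=k^{-1/2}\sum_j\{m_b(V_j)-1\}.
$$

**Lemma 3.** *(i) We have $0<m_b'\le b$, $|m_b''|\le b^2$ and $|M|\le b\omega$. The function $g_b(x)=m_b(1-e^{-x})$ satisfies $0\le g_b'\le5$ on $[0,\infty)$.*

*(ii) The quantities $s_b$ and $c_b$ are continuous on $[0,\infty)$, and $s_b>0$ for $b>0$.*

*(iii) If $\omega=o_p(\sqrt k)$ and $b\to b_0\in[0,\infty]$, the conditional law of $W^*-M$ converges weakly, in probability, to $N(0,1-s_{b_0}^2)$.*

*Proof.* (i) Since $f(x)\le bP(e>x)$, we have $R'\le b(1-R)$, so $0<\Lambda'\le b$. The bounds on $m_b$ follow from $m_b'(v)=\int\Lambda'(y)f(y-v)\,dy$ and $\int|f'|=b$. Also
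$$
M=\sqrt k\int_0^1\bar h(u)\{-\log(1-u)-1\}\,du,
$$
so $|M|\le\sqrt k\|\bar h\|\le b\omega$.

For $v<1$, put $d=(1-v)/2$. If $y\le1-d$, then $1-R(y)\ge P(V>1-d,\ e>0)=d/2$, so $\Lambda'(y)\le2/d$. Splitting according to whether $e\le d$, we obtain $(1-v)m_b'(v)\le4+bd\exp(-bd)\le5$. This is the bound on $g_b'$.

(ii) Let $\sigma_b^2(v)=\operatorname{Var}\Lambda(v+e)$. The moments of $\Lambda(v+e)$ are $\int\{-\log(1-u)\}^ip_v(u)\,du$. By (S2) and dominated convergence, $m_b(v)$ and $\sigma_b^2(v)$ are jointly continuous on $[0,\infty)\times[0,1]$ if both are set to $1$ at $b=0$. This gives continuity of $s_b$ and $c_b$. Positivity holds because $m_b$ is strictly increasing.

(iii) We have $|\Lambda(v+e)-\Lambda(v)|\le b|e|$, and $b|e|$ is standard exponential. The third absolute central moments are therefore bounded uniformly in $b$ and $v$. By Lyapunov's theorem, or Chebyshev's inequality when the limit is degenerate, it suffices to prove
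$$
k^{-1}\sum_j\sigma_b^2(V_j)\overset p\to1-s_{b_0}^2 .
$$
The assumption on $\omega$ implies that $\mathbb F_k$ converges weakly to the uniform law, in probability. For $b_0<\infty$, joint continuity gives the limit $\int_0^1\sigma_{b_0}^2(v)\,dv$. This equals $1-s_{b_0}^2$, because $\Lambda(V+e)$ is standard exponential. For $b_0=\infty$, we use $\sigma_b^2(v)\le2$ and the split in (i), which gives
$$
\sigma_b^2(v)\le\mathbb E(2e/d)^2+\mathbb E\{(be)^2;\,e>d\}\le32/(bd)^2 .
$$
Thus $\sigma_b^2\to0$ uniformly on each $[0,1-\epsilon]$, and the limit is zero. ∎

### S3 The Original Sample

Write $Y_i=U(P_i)$ with independent standard Pareto $P_i$, and let $t=P_{n-k,n}$. By Rényi's representation, the $k$ largest observations are, up to order, $U(te^{E_j})$. Here the $E_j$ are independent standard exponentials, independent of $t$. All statistics considered below are symmetric, so we use this labeling. Since $1/t$ has the Beta$(k+1,n-k)$ law, $kt/n=1+O_p(k^{-1/2})$.

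Sorting does not increase Euclidean distance. Hence, by (3), any two score vectors satisfy
$$
|\omega(\mathbf v)-\omega(\mathbf v')|\le\Big\{\sum_j(v_j-v_j')^2\Big\}^{1/2}. \tag{S4}
$$
For independent uniform scores, $\mathbb E\omega^2=1/6$.

For the rest of this section, assume Condition 1 and use the Hill fit. Let $\bar E=k^{-1}\sum_jE_j$ and put
$$
W=\sqrt k(\hat\gamma/\gamma-1),\qquad W_0=\sqrt k(\bar E-1),\qquad V_j^0=1-e^{-E_j/\bar E}.
$$
We have $V_j=1-e^{-X_j/\hat\gamma}$ and $X_j^*=\hat\gamma\Lambda(V_j+e_j)$. Thus $T$ and $T^*$ are the images of $W$ and $W^*$ under the same increasing map $w\mapsto w/(1+w/\sqrt k)$. We may therefore compute $d_n$ and coverage probabilities from $W$ and $W^*$.

Let $K$ be the distribution function of $W_0$. By Stirling's formula, its density is bounded uniformly in $k$ and converges locally uniformly to $\varphi$. The vector $(E_j/\bar E)$ is independent of $\bar E$, so $\mathbf V^0=(V_j^0)$ is independent of $W_0$.

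Let $\omega_0=\omega(\mathbf V^0)$. We have $|e^{-x/s}-e^{-x}|\le|\log s|$ for $x\ge0$ and $s>0$, and $\mathbb E(\log\bar E)^2\le C/k$. Hence (S4) gives
$$
\mathbb E\omega_0^2\le C. \tag{S5}
$$

By Proposition 1, $X_j/\gamma=E_j+r_j$ with $r_j=r_t(E_j)$, where
$$
r_t(x)=\gamma^{-1}A(t)\{\psi(x)+o(1)e^{x/8}\},\qquad\psi(x)=(e^{\rho x}-1)/\rho, \tag{S6}
$$
uniformly in $x\ge0$ as $t\to\infty$. Let $\Omega$ be the event that $kt/n$ and $\bar E$ lie in $[1/2,2]$ and $k^{-1}\sum_je^{E_j/4}\le2$. Chebyshev's inequality gives $P(\Omega^c)\le C/k$.

On $\Omega$, for large $n$, we have $\sum_jr_j^2\le C\delta^2$ and $\sum_jE_j^2\le Ck$. The average $\bar r$ satisfies $|\bar r|\le C\delta/\sqrt k\le1/4$. Since
$$
\frac{X_j}{\hat\gamma}-\frac{E_j}{\bar E}=\frac{r_j-\bar rE_j/\bar E}{\bar E+\bar r},
$$
it follows that on $\Omega$,
$$
|W-W_0|\le C\delta,\qquad\sum_j\Big(\frac{X_j}{\hat\gamma}-\frac{E_j}{\bar E}\Big)^2\le C\delta^2,\qquad\omega\le\omega_0+C\delta. \tag{S7}
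$$
In particular, $\omega=O_p(1+\delta)=o_p(\sqrt k)$, and
$$
\sup_x|P(W\le x)-K(x)|\le C(\delta+k^{-1}). \tag{S8}
$$

Given $t$, the variance of $k^{-1/2}\sum_jr_j$ is $O(A(t)^2)=o_p(1)$. Also $\mathbb E\psi(E_1)=1/(1-\rho)$. Therefore, whether or not $\delta$ is bounded,
$$
W=W_0+B_n+o_p(1),\qquad B_n=\frac{\sqrt kA(n/k)}{\gamma(1-\rho)}\{1+o_p(1)\}, \tag{S9}
$$
where $B_n=\sqrt k\,\mathbb E(r_1\mid t)$ is independent of $W_0$.

### S4 Proofs of Theorem 2 and Corollary 1

*Tightness of $\omega$.* For the Hill fit, this follows from (S5) and (S7). Under Condition 2, we first show that for large $t$,
$$
|G_{\gamma,a(t)}(Z_j)-(1-e^{-E_j})|\le C\bar A(t)e^{E_j/8}. \tag{S10}
$$
For $-1<\gamma\le0$, this holds because $G_{\gamma,1}$ has density at most one. For $\gamma>0$, write $1+\gamma Z_j/a(t)=e^{\gamma E_j}(1+\epsilon_j)$, where $|\epsilon_j|\le\gamma\bar A(t)e^{E_j/8}$. The left side of (S10) is at most $C|\epsilon_j|$ if $|\epsilon_j|\le1/2$, and at most $1\le2|\epsilon_j|$ otherwise.

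Inside the support, with $x=1/\{1-G_{\gamma,\beta}(z)\}$,
$$
\Big|\frac{\partial G_{\gamma,\beta}(z)}{\partial\log\beta}\Big|=x^{-1-\gamma}\int_1^xs^{\gamma-1}ds,\qquad
\Big|\frac{\partial G_{\gamma,\beta}(z)}{\partial\gamma}\Big|=x^{-1-\gamma}\int_1^xs^{\gamma-1}\log s\,ds .
$$
Both expressions are bounded in $x\ge1$, locally uniformly in $\gamma>-1$. The function $G_{\gamma,\beta}(z)$ is continuous in its parameters and equals one beyond the support.

Condition 2 gives $\hat\beta/a(t)=1+O_p(k^{-1/2})$, so $\sup_z|\hat G(z)-G_{\gamma,a(t)}(z)|=O_p(k^{-1/2})$. Together with (S10), this yields $\sum_j(V_j-1+e^{-E_j})^2=O_p(1)$. By (S4), $\omega=O_p(1)$.

*Sufficiency and rate.* Let $b\to0$ and $S(u)=k^{-1/2}\sum_j\chi(u_j)$. Theorem 1 and (S3) give, with probability tending to one,
$$
\|L-1-b\xi S\|\le2\eta+5b^{3/2}\omega=o_p(b). \tag{S11}
$$
Since $\int|S|\to\sqrt{2/\pi}$, the expansion of $\Delta_n$ follows.

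*Necessity.* If $b\not\to0$, pass to a subsequence with $b\to b_0\in(0,\infty]$. Lemma 3 gives
$$
P^*(-1<W^*-M\le1)\overset p\to p_0\quad\text{for some }p_0>2\Phi(1)-1. \tag{S12}
$$
The statistic $W^*$ is a function of the ordered perturbed sample. Its parametric bootstrap counterpart has distribution function $K$, and
$$
\sup_x\{K(x+1)-K(x-1)\}\to2\Phi(1)-1. \tag{S13}
$$
Hence $\Delta_n$ does not tend to zero in probability.

*Limit of $\xi$.* Expand $V_j=1-\exp\{-(E_j+r_j)/(\bar E+\bar r)\}$ in $r_j$ and $\bar E+\bar r-1$. On $\Omega$ the second derivatives are bounded. Moreover, $\sum_jr_j^2=O_p(1)$ and $k^{-1}\sum_jE_je^{-E_j}\overset p\to1/4$. Thus
$$
\xi=\frac1{\sqrt k}\sum_j\Big\{\frac12-e^{-E_j}-\frac{E_j-1}4\Big\}+\frac1{\sqrt k}\sum_jr_j\Big(e^{-E_j}-\frac14\Big)+o_p(1).
$$
The first summands are centered and have variance $1/12-1/16=1/48$. By (S6), the second term converges in probability to
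$$
\frac\lambda\gamma\Big\{\frac1{2(2-\rho)}-\frac1{4(1-\rho)}\Big\},
$$
which is the stated mean. ∎

For Corollary 1, take a maximal coupling, conditionally on the data, of the ordered $1-V_j^*$ with uniform order statistics $(\zeta_{j,k})$. The conditional law of the latter does not depend on the data, so they are independent of the data. The coupling fails with probability $\mathbb E\Delta_n\to0$. Finally, $Y_{n-k,n}+Z_j^*=Y_{n-k,n}(1-V_j^*)^{-\hat\gamma}$. ∎

### S5 Proof of Theorem 3

*(b) implies (a), and the rates.* Theorem 2 and (S8) give $d_n=O_p(b+\delta+k^{-1})$. Regard $W_0$ as a function on $(0,1)^k$ through $u_j=1-e^{-E_j}$. By (S11), uniformly in $x$,
$$
P^*(W^*\le x)-K(x)=b\xi\int S\,1\{W_0\le x\}+o_p(b).
$$
The pair $(S,W_0)$ is asymptotically normal with unit variances and correlation $\log2$. Since $\|S\|=1$, the integral converges to $-(\log2)\varphi(x)$. The convergence is uniform, by Pólya's theorem applied to the positive and negative parts of $S$. If $\delta+k^{-1}=o(b)$, we obtain
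$$
d_n/b=|\xi|(\log2)/\sqrt{2\pi}+o_p(1),
$$
and $\xi\overset d\to N(0,1/48)$.

*(a) implies (b).* By (S9), (S13) and the independence of $B_n$ and $W_0$,
$$
\limsup_{n}\sup_xP(-1<W-x\le1)\le2\Phi(1)-1 .
$$
If $b\not\to0$, then (S12) holds along a subsequence, since it requires only $\omega=o_p(\sqrt k)$. This contradicts (a). Hence $b\to0$.

Suppose that $\delta\not\to0$, and put $x_n=\sqrt kA(n/k)/\{2\gamma(1-\rho)\}$. Along a subsequence, $x_n\to x_\infty\in[-\infty,\infty]\setminus\{0\}$. There $|M|\le b\omega=o_p(|x_n|)$, so Lemma 3 gives $P^*(W^*\le x_n)\overset p\to\Phi(x_\infty)$. By (S9), however, $P(W\le x_n)\to\Phi(-x_\infty)$. This again contradicts (a).

*Statement (c).* Clearly (c) implies (a). Assume (b) and the smoothness condition. For large $t$, that condition and Potter's bounds give $|r_t'(x)|\le\min\{1/2,\ C|A(t)|e^{x/8}\}$.

Fix such a $t$. The variable $E_1+r_t(E_1)$ has density $e^{-x}/\{1+r_t'(x)\}$ at the point $x+r_t(x)$. Since $r_t(0)=0$, integration by parts gives $\mathbb Er_t(E_1)=\mathbb Er_t'(E_1)$. The Kullback–Leibler divergence of this variable from the standard exponential law is therefore
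$$
\mathbb E[r_t'(E_1)-\log\{1+r_t'(E_1)\}]\le\mathbb E\,r_t'(E_1)^2\le CA(t)^2 .
$$
Apply Pinsker's inequality to $k$ copies and average over $t$. This shows that $\mathbf X/\gamma$ is within $C(\delta+k^{-1})$ in total variation of an ordered exponential sample. Conditionally, $\mathbf X^*/\hat\gamma$ is within $\Delta_n$ of the same law. This proves (c). ∎

### S6 Proof of Theorem 4

Let $M_0=k^{-1/2}\sum_j\{g_b(E_j/\bar E)-1\}$. Lemma 3(i) and (S7) give $M=M_0+o_p(1)$ and $W=W_0+o_p(1)$. By Lemma 3(iii), the two conditional quantiles of $W^*$ used in the interval are $M_0\pm z(1-s_{b_0}^2)^{1/2}+o_p(1)$.

Since $M_0$ is independent of $W_0$, the density of $W_0-M_0$ is uniformly bounded. Hence
$$
P(\gamma\in I_{\rm ptb})=P\{|W_0-M_0|\le z(1-s_{b_0}^2)^{1/2}\}+o(1).
$$
For $b_0=\infty$, the right side tends to zero.

Let $b_0<\infty$. Lemma 3(i) gives $|g_b-1|\le b$, $|g_b'(x)|\le be^{-x}$ and $|g_b''(x)|\le(b+b^2)e^{-x}$. Integration by parts gives $\mathbb E\{E_1g_b'(E_1)\}=c_b$. A Taylor expansion in $\bar E$ now yields
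$$
M_0=k^{-1/2}\sum_j\{g_b(E_j)-1-c_b(E_j-1)\}+o_p(1)\overset d\to N(0,s_{b_0}^2-c_{b_0}^2),
$$
by Lyapunov's theorem. Independence of $M_0$ and $W_0$ gives the formula for $\Pi$. The strict inequality follows from $s_{b_0}>0$ and $c_{b_0}^2\le s_{b_0}^2$.

Finally, (S3) for a point mass gives $m_b(v)=1+b(v-1/2)\log2+O(b^{3/2})$, uniformly in $v$. Therefore
$$
s_b^2=\frac{(b\log2)^2}{12}+O(b^{5/2}),\qquad c_b^2=\frac{(b\log2)^2}{16}+O(b^{5/2}).
$$
Substituting in $\Pi(b)=1-\alpha-z\varphi(z)(2s_b^2-c_b^2)+O(b^4)$ proves (4). ∎

### S7 Proof of Theorem 5

We may assume that $b\le1$, $\delta\le1$ and $k$ is large. Let $K^*$ be the conditional distribution function of $W^*$, which is continuous. Let $q$ and $q^*$ be the $\alpha$-quantiles of $K$ and $K^*$. Let $\bar h_0$ be $\bar h$ computed from $\mathbf V^0$, and put
$$
\eta_0=b^2(1+\omega_0^2),\qquad D(x)=\int\sum_j\bar h_0(u_j)\,1\{W_0(u)\le x\}\,du .
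$$
Both are functions of $\mathbf V^0$. Lemma 1 gives $|D(x)|\le\sqrt{\eta_0}$, and (S5) gives $\mathbb E\eta_0\le Cb^2$.

*Step 1: the mean of $D$.* We have $P(E_1/\bar E>x)=(1-x/k)_+^{k-1}$, which differs from $e^{-x}$ by at most $C/k$. The distribution function $H$ of $V_1^0$ thus satisfies $\|H-\mathrm{id}\|\le C/k$. Since $\mathbb E\bar h_0=h_H$, Lemma 1 gives
$$
|\mathbb ED(q)|\le\sqrt k\|h_H\|\le Cb/\sqrt k\le C(b^2+k^{-1}). \tag{S14}
$$

*Step 2: smoothness of $D$.* Let $\nu$ be the Gamma$(k-1,1)$ density. Fourier inversion gives
$$
\sup|\nu'|\le\frac1{2\pi}\int|s|(1+s^2)^{-(k-1)/2}ds=\frac1{\pi(k-3)} .
$$
Put $w=k+\sqrt kx$. By symmetry and $\int\bar h_0=0$,
$$
D'(x)=k^{3/2}\int_0^1\bar h_0(u)\big[\nu\{w+\log(1-u)\}-\nu(w)\big]\,du .
$$
Hence $\sup|D'|\le C\sqrt k\|\bar h_0\|\le C\sqrt{\eta_0}$.

*Step 3: the conditional quantile.* Let $\Omega'=\Omega\cap\{\eta_0\le c\}$ for a small constant $c$. By Markov's inequality, $P(\Omega'^c)\le C(b^2+k^{-1})$. On $\Omega'$, (S7) gives $\eta\le C\eta_0\le1/2$. Also, (S2) and (S7) give $\sqrt k\|\bar h-\bar h_0\|\le Cb\delta$. Theorem 1 therefore yields
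$$
\sup|K^*-K|\le C\sqrt{\eta_0},\qquad\sup|K^*-K-D|\le C(\eta_0+\delta).
$$
The density of $K$ is bounded below on a fixed neighborhood of $q$. For small $c$, the first inequality thus implies $|q^*-q|\le C\sqrt{\eta_0}$. Evaluating the second at $q^*$ and using Step 2, we obtain
$$
|K(q^*)-\alpha+D(q)|\le C(\eta_0+\delta).
$$

*Step 4: coverage.* On $\Omega'$ we also have $|K(W)-K(W_0)|\le C\delta$. Within $\Omega'$, each of the events $\{W<q^*\}$ and $\{W\le q^*\}$ therefore lies between the two events
$$
\{K(W_0)\le\alpha-D(q)\pm C(\eta_0+\delta)\}.
$$
The variable $K(W_0)$ is uniform and independent of $\mathbf V^0$. Given $\mathbf V^0$, the probability of each of these events is its right-hand side truncated to $[0,1]$. Truncation is 1-Lipschitz, and it changes $\alpha-D(q)$ by at most $D(q)^2/\min(\alpha,1-\alpha)\le C\eta_0$. Consequently,
$$
|P(W\le q^*)-\alpha|\le|\mathbb ED(q)|+C(\mathbb E\eta_0+\delta)+P(\Omega'^c),
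$$
and the same holds for $P(W<q^*)$. By (S14), this proves the one-sided bound. Applying it at levels $\alpha/2$ and $1-\alpha/2$ proves the two-sided bound. ∎

### S8 Proof of Proposition 2

The ordered $\tilde V_j$ are uniform order statistics independent of the data. Hence $\Delta_n=0$, and consistency follows from (S8).

Let $\tilde\omega$ and $\omega^*$ be the values of $\omega$ for $(\tilde V_j)$ and $(V_j^*)$. These two vectors have the same ranks, so (3) gives $\sum_j(\tilde V_j-V_j^*)^2\le2\tilde\omega^2+2\omega^{*2}$.

At $u=R(y)$, the empirical distribution function of the $V_j^*$ has conditional variance at most $1/(4k)$. By integration by parts, its conditional mean is
$$
u+\int_0^1\{\mathbb F_k(v)-v\}f(y-v)\,dv .
$$
The square of the integral is at most $\int_0^1\{\mathbb F_k(v)-v\}^2f(y-v)\,dv$. Integrating with respect to $du=R'(y)\,dy$ and using $R'\le1$, we get $\mathbb E^*\omega^{*2}\le\omega^2+1/4$. Since $\mathbb E^*\tilde\omega^2=1/6$, the bound follows. ∎

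## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields* 131, 528–552.

Bi, X. and Shen, X. (2023). Distribution-invariant differential privacy. *Journal of Econometrics* 235, 444–453.

Carpentier, A. and Kim, A. K. H. (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. *Electronic Journal of Statistics* 8, 2066–2110.

Cheng, S. and de Haan, L. (2001). Penultimate approximation for Hill's estimator. *Scandinavian Journal of Statistics* 28, 569–575.

Cheng, S. and Peng, L. (2001). Confidence intervals for the tail index. *Bernoulli* 7, 751–760.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

de Haan, L. and Zhou, C. (2024). Bootstrapping extreme value estimators. *Journal of the American Statistical Association* 119, 382–393.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

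Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3, 1163–1174.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Litvinova, S. and Silvapulle, M. J. (2020). Consistency of full-sample bootstrap for estimating high-quantile, tail probability, and tail index. arXiv:2004.12639.

Lu, J.-C. and Peng, L. (2002). Likelihood based confidence intervals for the tail index. *Extremes* 5, 337–352.

Paslev, V. and Huleihel, W. (2024). Testing dependency of unlabeled databases. *IEEE Transactions on Information Theory* 70.

Reiss, R.-D. (1989). *Approximate Distributions of Order Statistics*. Springer.

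Sasaki, Y. and Wang, Y. (2022). On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074.

Shen, X., Bi, X. and Shen, R. (2022). Data flush. *Harvard Data Science Review* 4(2).

Shvets, A. (2026). Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

Tang, Y., Wang, J. H. and Li, D. (2025). Perturbation-based inference for extreme value index. arXiv:2512.08258.
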